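# Worst-Case Gap Bounds for a Convex Relaxation of Bregman Divergence Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng, Zhang and Schuurmans (2013) relax the clustering of $t$ points into $d$ groups by minimizing a Bregman divergence $D_F(X,MX)$ over a semidefinite outer approximation of the normalized equivalence matrices. We study the worst-case ratio of the optimal clustering cost to the relaxed value. For squared Euclidean distance and $t>d\ge2$, we prove that this ratio is $\Theta(td^2)$, and that it is $(\frac12+o(1))\,td^2$ as $d$ and $t/d$ grow. The same holds over the exact convex hull, so no tightening of the constraints improves even the leading constant. The lower bound extends to every twice continuously differentiable, strictly convex potential. The upper bound extends, at the price of a factor $O(\log t)$, to separable jointly convex divergences with positive continuous second derivatives, including the KL and Bernoulli divergences. Finally, for squared distance with $d\ge12$ and $t-d$ odd, every rounding rule that sees only the exact relaxed solution loses a factor $\Omega((t-d)d)$.

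## 1 Introduction

A convex relaxation of clustering serves two purposes. Its value bounds the cost of the best partition from below, and its solution can be rounded to a partition. Either use can suffer because the feasible set is too large, or because the objective is extended to fractional solutions in a lossy way. Knowing which loss dominates tells us how the relaxation can be improved.

For $k$-means, Peng & Wei (2007) encode a partition by its *normalized equivalence matrix* $M$ and minimize the linear function $\operatorname{tr}(X'(I-M)X)$ over a semidefinite set $\mathcal M_1$. The ability of this program to recover planted clusters has been studied closely (Awasthi et al., 2015; Giraud & Verzelen, 2018). The linear objective is specific to quadratic losses, however. To handle the Bregman clustering model of Banerjee et al. (2005), Cheng et al. (2013, §3.1) minimize $D_F(X,MX)$ over $\mathcal M_1$, which is a convex problem whenever $D_F$ is jointly convex. They round the solution by spectral clustering and then re-optimize locally. They also show that $\mathcal M_1$ can be strictly larger than the convex hull of the equivalence matrices, which suggests looking for tighter constraints. They do not bound the gap of their relaxation, and we know of no published bound.

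Two other lines of work are closely related. If $M$ lies in the convex hull, then $MX$ is the average prediction of an ensemble of partitions. Arlot & Genuer (2014) show that, for smooth targets, such averaging improves the approximation rate of purely random trees. In the other direction, Kwok et al. (2013, Lemma 3.1) approximate a nonnegative function on a graph by one with $2k+1$ values, with squared error at most four times its Dirichlet energy divided by the $k$-th Laplacian eigenvalue. Bounding the gap requires a statement of this kind with three differences: the function is vector valued, only $d$ values are allowed, and the error must be controlled by the residual $X-MX$. The energy can be arbitrarily larger than the squared residual.

In this paper we find the worst-case gap for squared distance, including its leading constant when $d$ and $t/d$ are large. A one-dimensional example gives the lower bound, already over the convex hull (§3). Our main result is a matching upper bound over all of $\mathcal M_1$, in every dimension (§4.1). So in the worst case the loss comes from the objective, and the relaxed constraints add nothing to first order. For smooth, separable, jointly convex divergences with positive curvature, we determine the gap up to a factor $O(\log t)$ (§4.2). Lastly, we construct Euclidean data sets that have the same unique relaxed solution but no good partition in common (§5).

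## 2 Background

Throughout, $t>d\ge2$. The data matrix $X\in\mathbb R^{t\times n}$ has rows $\mathbf x_i$, a prime denotes transposition, and $\|\cdot\|$ is the Euclidean or Frobenius norm. The letter $C$ denotes absolute constants. A strictly convex potential $F$ on an open convex domain defines
$$D_F(\mathbf x,\mathbf y)=F(\mathbf x)-F(\mathbf y)-\langle\mathbf x-\mathbf y,\nabla F(\mathbf y)\rangle,$$
and $D_F$ extends to matrices by summing over rows.

**Relaxations.** For a partition $\pi$ of $\{1,\dots,t\}$, let $M_\pi$ be the matrix that replaces each row by the mean of its cell. Define
$$\mathcal M=\{M_\pi:\pi\text{ has at most }d\text{ cells}\},$$
$$\mathcal M_1=\{M:\ \mathbf 0\preceq M\preceq I,\ \operatorname{tr}M\le d,\ M\mathbf 1=\mathbf 1,\ M_{ij}\ge0\}.$$
The optimal clustering cost is $\mathrm{OPT}_F(X)=\min_{M\in\mathcal M}D_F(X,MX)$.

Call a closed convex set $\mathcal C$ *admissible* if $\operatorname{conv}\mathcal M\subseteq\mathcal C\subseteq\mathcal M_1$. Its gap, $\mathrm{gap}_F(\mathcal C)$, is the least $\Gamma$ such that
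$$\mathrm{OPT}_F(X)\le\Gamma\min_{M\in\mathcal C}D_F(X,MX)$$
for every $X$ with $t$ rows in the domain of $F$. For squared distance we drop the subscript $F$, and call $\|X-M_\pi X\|^2$ the *cost* of $\pi$. Merging two cells with sizes $t_a,t_b$ and means $\boldsymbol\mu_a,\boldsymbol\mu_b$ raises the cost by
$$\nu_{ab}\|\boldsymbol\mu_a-\boldsymbol\mu_b\|^2,\qquad\text{where }\nu_{ab}=(1/t_a+1/t_b)^{-1}\ge\tfrac12.\tag{1}$$

**Energy and spectrum.** For $M\in\mathcal M_1$, the matrix $L=I-M$ is a graph Laplacian:
$$\langle U,LZ\rangle=\sum_{i<j}M_{ij}\langle\mathbf u_i-\mathbf u_j,\mathbf z_i-\mathbf z_j\rangle.\tag{2}$$
The *energy* of $U$ is $\mathcal E(U)=\langle U,LU\rangle$. Its square root is a seminorm, and $\mathcal E(U)\le\|U\|^2$.

Let $0\le\beta_1\le\dots\le\beta_t\le1$ be the eigenvalues of $L$. If $V$ has $m$ independent columns, then
$$m-d\ \le\ \sum_{i=1}^m\beta_i\ \le\ \operatorname{tr}\big((V'V)^{-1}V'LV\big).\tag{3}$$
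The left inequality follows from $M\succeq\mathbf 0$ and $\operatorname{tr}M\le d$. The right one is Ky Fan's principle.

## 3 A Lower Bound on the Gap

Both of our examples place the data at $d+1$ distinct *sites*, with $t_a$ points at site $\mathbf x_a$. Let $M^{ab}\in\mathcal M$ merge sites $a$ and $b$ and give every other site its own cell. Given symmetric weights $w_{ab}\ge0$, not all zero, put
$$M=\kappa\sum_{a<b}\frac{w_{ab}}{\nu_{ab}}M^{ab},\tag{4}$$
where $\kappa$ makes the coefficients sum to one. Then $M\in\operatorname{conv}\mathcal M$, and each row of $X-MX$ at site $a$ equals $\kappa\mathbf y_a$, where
$$t_a\mathbf y_a=\sum_{b\ne a}w_{ab}(\mathbf x_a-\mathbf x_b).\tag{5}$$
Thus opposite pulls on a site cancel, and a heavy site absorbs a pull cheaply. A chain with heavy ends exploits both effects.

**Theorem 1.** *If $F$ is strictly convex and twice continuously differentiable, then every admissible $\mathcal C$ satisfies*
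$$\mathrm{gap}_F(\mathcal C)\ge\max\Big\{\tfrac12(t-d)(d-1)^2,\ \tfrac1{20}\,td^2\Big\}.$$

*Proof.* First consider squared distance on the line. Take sites $x_0<\dots<x_d$. Put one point at each interior site, and split the other $t-d+1$ points as evenly as possible between the two ends. Choose $x_a-x_{a-1}=\nu_{a-1,a}^{-1/2}$, and translate the data to have mean zero. Every spacing is at least $1$, and spacings between interior sites equal $\sqrt2$.

Reassigning points to their nearest cell mean, with consistent tie breaking, shows that some optimal partition keeps every site intact. Two sites then share a cell. By (1), this costs at least $1$ whether or not they are adjacent. Merging two adjacent sites costs exactly $1$, so $\mathrm{OPT}(X)=1$.

Let $S_a=\sum_{b\ge a}t_bx_b$. This is positive for $1\le a\le d$, and $S_0=S_{d+1}=0$. Use (4) with $w_{a-1,a}=S_a/(x_a-x_{a-1})$ and all other weights zero. By (5), $t_ay_a=S_a-S_{a+1}=t_ax_a$, so $X-MX=\kappa X$. Each partition used in (4) costs $1$, so $\kappa\|X\|^2=\langle X,(I-M)X\rangle=1$. Therefore
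$$\frac{\mathrm{OPT}(X)}{\|X-MX\|^2}=\|X\|^2.$$

The two ends alone give
$$\|X\|^2\ge\nu_{0d}(x_d-x_0)^2\ge\tfrac14(t-d)\cdot2(d-1)^2,$$
and in particular $(t-d)d^2\le8\|X\|^2$. Taking one point from each site gives $\|X\|^2\ge d(d+1)(d+2)/12$, so $d^3\le12\|X\|^2$. Adding the last two bounds yields $td^2\le20\|X\|^2$.

For general $F$, strict convexity provides $\mathbf c$ and $\mathbf v$ with $\lambda=\mathbf v'\nabla^2F(\mathbf c)\mathbf v>0$. Replace each point $x$ by $\mathbf c+\eta x\mathbf v$ to obtain $X_\eta$. For each $N$ in the finite set $\mathcal M\cup\{M\}$,
$$D_F(X_\eta,NX_\eta)=\tfrac12\lambda\eta^2\|X-NX\|^2+o(\eta^2).$$
Letting $\eta\to0$ proves the claim. □

The linear objective of Peng and Wei has no gap over $\operatorname{conv}\mathcal M$, and it agrees with $\|X-MX\|^2$ on $\mathcal M$. The loss in this example is therefore due entirely to the choice of extension.

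## 4 Upper Bounds on the Gap

We now show that the chain is essentially the worst example, even if $M$ ranges over all of $\mathcal M_1$.

Fix $M\in\mathcal M_1$. For a matrix $Z$ with rows $\mathbf z_1,\dots,\mathbf z_t$, we measure the residual $R=LZ$ in two ways:
$$\rho(Z)=\sum_i\|R_{i:}\|,\qquad\phi(Z)=\Big(\sum_k\phi_k^2\Big)^{1/2}\quad\text{with }\phi_k=\tfrac12\sum_i|R_{ik}|.$$
Each column of $R$ sums to zero, so $\phi_k$ is both the total positive part and the total negative part of column $k$. By the Cauchy–Schwarz inequality,
$$\rho(Z)\le\sqrt t\,\|R\|,\qquad\phi(Z)\le\tfrac12\sqrt t\,\|R\|.\tag{6}$$

### 4.1 Case 1: Squared Euclidean Distance

**Theorem 2.** *In every dimension, every $X$ and every $M\in\mathcal M_1$ satisfy*
$$\mathrm{OPT}(X)\le\big(\tfrac12+Cd^{-1/4}\big)\,td^2\,\|X-MX\|^2.$$
*Together with Theorem 1, this gives $\mathrm{gap}(\mathcal C)=\Theta(td^2)$ for every admissible $\mathcal C$, and $\mathrm{gap}(\mathcal C)=(\frac12+o(1))\,td^2$ as $d\to\infty$ and $t/d\to\infty$.*

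The proof has three steps. The first finds a cheap partition that may have slightly too many cells. The second separates the means of those cells by a map of low energy. The third compares that energy with the trace constraint, and concludes that the surplus cells can be merged cheaply.

**1. A preliminary partition.** We use radii in the style of Mettu & Plaxton (2003), and bound eigenvalues by disjointly supported functions as in Kwok et al. (2013).

**Lemma 3.** *Let $0<\epsilon\le1/10$, and let $\rho>0$ satisfy $\rho\ge\rho(Z)$. There is a partition into $m$ nonempty cells such that $m\le d/(1-\epsilon)$, $\beta_m\le2\epsilon$, and its cost on $Z$ is at most $30d\rho^2/\epsilon^2$.*

*Proof.* Given a point $\mathbf c$ and a radius $s$, let $\mathbf u_i$ be the projection of $\mathbf z_i-\mathbf c$ onto the ball of radius $s$ about the origin. Write $U^{\mathbf c,s}$ for the matrix with these rows. Projection onto a convex set satisfies $\|\mathbf u_i-\mathbf u_j\|^2\le\langle\mathbf u_i-\mathbf u_j,\mathbf z_i-\mathbf z_j\rangle$. So (2) gives
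$$\mathcal E(U^{\mathbf c,s})\le\langle U^{\mathbf c,s},R\rangle\le s\rho.\tag{7}$$

Put $\sigma=\rho/\epsilon$ and $\ell_{ij}=\|\mathbf z_i-\mathbf z_j\|$. Define $s_i\in(0,\sigma]$ by
$$\sum_j(s_i-\ell_{ij})_+^2=\sigma^2.$$
The triangle inequality gives $|s_i-s_j|\le\ell_{ij}$.

Scan the points in nondecreasing order of $s_i$. Make $i$ a center if $\ell_{ia}\ge s_i+s_a$ for every earlier center $a$. Every point $i$ is then within distance $2s_i$ of a center. Let $m$ be the number of centers, and assign each point to its nearest center. This partition costs at most $4\sum_is_i^2$.

For each center $a$, define $\psi_a(j)=(s_a-\ell_{aj})_+$. These vectors have disjoint supports and squared norm $\sigma^2$. Since $\psi_a(j)$ equals $s_a$ minus the norm of row $j$ of $U^{\mathbf z_a,s_a}$, (7) gives $\mathcal E(\psi_a)\le\epsilon\sigma^2$. Now (3) yields $m-d\le\epsilon m$, which is the bound on $m$.

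Any pair of points meets at most two of the supports. Hence $\mathcal E(\sum_ac_a\psi_a)\le2\sum_ac_a^2\mathcal E(\psi_a)$, and the Courant–Fischer theorem gives $\beta_m\le2\epsilon$.

It remains to bound $\sum_is_i^2$. Let $\bar\ell_{ij}=\min(\ell_{ij},\sigma)$. If $i$ is within $2\sigma$ of the center $a$, then rows $i$ and $j$ of $U^{\mathbf z_a,3\sigma}$ are at least $\bar\ell_{ij}$ apart. Summing (7) over the centers, and using $m\epsilon\le d/9$, gives
$$\sum_{i<j}M_{ij}\bar\ell_{ij}^{\,2}\le3m\sigma\rho\le d\sigma^2/3.\tag{8}$$

Define $K_{ij}=(\min(s_i,s_j)-\ell_{ij})_+^2$. This matrix is symmetric and nonnegative, with row sums at most $\sigma^2$. Thus $K\preceq\sigma^2I$, and $\langle M,K\rangle\le d\sigma^2$. From $s_i\le\min(s_i,s_j)+\ell_{ij}$ and $s_i\le\sigma$ we obtain $s_i\le\sqrt{K_{ij}}+2\bar\ell_{ij}$. By (8),
$$\sum_is_i^2=\sum_{i,j}M_{ij}s_i^2\le2\langle M,K\rangle+16\sum_{i<j}M_{ij}\bar\ell_{ij}^{\,2}\le\tfrac{22}3d\sigma^2.$$
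The cost is therefore at most $30d\sigma^2$. □

**2. A separating map of low energy.** We apply maps to a matrix row by row.

**Lemma 4.** *Let $Z\in\mathbb R^{t\times n}$, let $\boldsymbol\mu_1,\dots,\boldsymbol\mu_q\in\mathbb R^n$, and let $s>0$. There is a $1$-Lipschitz map $\Psi:\mathbb R^n\to\mathbb R^n$ such that*
$$\|\Psi(\boldsymbol\mu_a)-\Psi(\boldsymbol\mu_b)\|\ge\min(\|\boldsymbol\mu_a-\boldsymbol\mu_b\|,s)\quad\text{for all }a,b,$$
*and $\mathcal E(\Psi(Z))\le(q-1)\,s\,\phi(Z)$.*

*Proof.* Fix a coordinate $k$ and a level $v$, and sum $R_{ik}$ over the points above that level. Terms that join two such points cancel, leaving
$$\sum_{i,j:\ Z_{jk}\le v<Z_{ik}}M_{ij}(Z_{ik}-Z_{jk})=\sum_{i:\ Z_{ik}>v}R_{ik}\le\phi_k.\tag{9}$$

Take a Euclidean minimum spanning tree of the $\boldsymbol\mu_a$. For a tree edge $e$, let $\ell_e$ be its length and $I_{ek}$ the interval it spans in coordinate $k$. Put $\omega(\ell)=\min(1,s^2/\ell^2)$, with $\omega(0)=1$. Let $\omega_k(v)$ be the largest $\omega(\ell_e)$ over edges with $v\in I_{ek}$, or zero if there is no such edge. Define
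$$\Psi_k(\mathbf z)=\int_0^{z_k}\sqrt{\omega_k(v)}\,dv.$$
Since $\omega_k\le1$, the map $\Psi$ is $1$-Lipschitz.

Let $\ell=\|\boldsymbol\mu_a-\boldsymbol\mu_b\|$. Every edge on the tree path from $a$ to $b$ has length at most $\ell$. The intervals of these edges cover the interval between the $k$-th coordinates of $\boldsymbol\mu_a$ and $\boldsymbol\mu_b$, so $\omega_k\ge\omega(\ell)$ there. The images of the two points are thus at least $\ell\sqrt{\omega(\ell)}=\min(\ell,s)$ apart.

For $Z_{jk}<Z_{ik}$, the Cauchy–Schwarz inequality gives
$$(\Psi_k(\mathbf z_i)-\Psi_k(\mathbf z_j))^2\le(Z_{ik}-Z_{jk})\int_{Z_{jk}}^{Z_{ik}}\omega_k(v)\,dv.$$
Multiply by $M_{ij}$, sum, and apply (9) at each level. This yields
$$\mathcal E(\Psi(Z))\le\sum_k\phi_k\int\omega_k\le\sum_e\omega(\ell_e)\sum_k\phi_k|I_{ek}|\le\phi(Z)\sum_e\omega(\ell_e)\ell_e.$$
Each of the $q-1$ terms in the last sum is at most $s$. □

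**3. Merging the surplus cells.** This step borrows a parity argument from $k$-median rounding (Charikar et al., 2002). It also uses the elimination of vertices from a Laplacian, known as Kron reduction (Dörfler & Bullo, 2013).

**Lemma 5.** *Suppose that a partition $\pi$ has $m$ nonempty cells and cost $c$ on $Z$, and that $\beta_m\le1/5$. Then*
$$\sqrt{\mathrm{OPT}(Z)}\le\frac{\sqrt2\,m\,\phi(Z)+4\sqrt c}{1-2\beta_m}.$$

*Proof.* We may assume $r=m-d\ge1$. By (3), $r\le m/5$. Number the cells in nondecreasing order of size, and let $\boldsymbol\mu_a$ be their means. For $a<m$, put
$$\delta_a=\min_{b>a}\nu_{ab}\|\boldsymbol\mu_a-\boldsymbol\mu_b\|^2,$$
and call a minimizing $b$ the parent of $a$. The parent links form a tree rooted at $m$. List the cells $a<m$ in nondecreasing order of $\delta_a$, and let $\delta$ be the value in position $2r-1$.

Among the first $2r-1$ listed cells, some $r$ have depths of equal parity. None of these is the parent of another. Merge each into its parent, which leaves $d$ cells. Even if the parent's old mean is kept as the center, merging $a$ into $b$ adds only $t_a\|\boldsymbol\mu_a-\boldsymbol\mu_b\|^2$. This is at most $2\delta_a$, because $t_a\le t_b$. When $r=1$, the true increase is exactly $\delta$ by (1). Hence
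$$\mathrm{OPT}(Z)\le c+\min(r,2)\,r\delta.\tag{10}$$

It remains to bound $\delta$, which we may assume is positive. Let $A$ consist of all cells except the first $2r-2$ listed ones, and let $q=|A|=m-2r+2$. Distinct $a,b\in A$ satisfy $\nu_{ab}\|\boldsymbol\mu_a-\boldsymbol\mu_b\|^2\ge\delta$. Apply Lemma 4 to their means, with $s=\sqrt{2\delta}$. Since $\nu_{ab}\ge\frac12$,
$$\|\Psi(\boldsymbol\mu_a)-\Psi(\boldsymbol\mu_b)\|^2\ge\delta/\nu_{ab}\qquad\text{for distinct }a,b\in A.\tag{11}$$

On vectors that take a constant value $u_a$ on each cell $a$, the energy has the form $\sum_{a<b}w_{ab}(u_a-u_b)^2$ with $w_{ab}\ge0$. Minimize over a single variable $u_e$ with $e\notin A$. The minimizer is the weighted average of the other variables. The minimum has the same form, with weights
$$w_{ab}+\frac{w_{ae}w_{be}}{\sum_{l\ne e}w_{el}}.$$
If the denominator vanishes, we just set $u_e=0$.

Eliminate all cells outside $A$ in this way. We obtain weights $\tilde w_{ab}\ge0$ and a matrix $V\in\mathbb R^{t\times q}$ with the following properties. The vector $V\mathbf u$ has least energy among cell-constant vectors that equal $u_a$ on each $a\in A$, and
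$$\mathcal E(V\mathbf u)=\sum_{a<b\text{ in }A}\tilde w_{ab}(u_a-u_b)^2.$$
Also $V'V\succeq\operatorname{diag}(t_a)_{a\in A}$, because $V\mathbf u$ equals $u_a$ on cell $a$. So (3) gives $\sum_{i\le q}\beta_i\le\sum_{a<b}\tilde w_{ab}/\nu_{ab}$. Using (11), and then the minimality of $V\mathbf u$ in each coordinate,
$$\delta\sum_{i\le q}\beta_i\le\sum_{a<b\text{ in }A}\tilde w_{ab}\|\Psi(\boldsymbol\mu_a)-\Psi(\boldsymbol\mu_b)\|^2\le\mathcal E(\Psi(M_\pi Z)).\tag{12}$$

Put $\gamma=1-2\beta_m$. By (3), $\sum_{i\le q}\beta_i\ge r-(2r-2)\beta_m\ge\gamma r$. Since $\Psi$ is $1$-Lipschitz, $\|\Psi(M_\pi Z)-\Psi(Z)\|\le\sqrt c$. So (12) and Lemma 4 imply
$$\sqrt{\gamma r\delta}\le\sqrt{m\,s\,\phi(Z)}+\sqrt c.$$

Write $y=\sqrt{r\delta}$ and $p=m\,\phi(Z)\sqrt{2/r}$. The last inequality then reads $\sqrt\gamma\,y\le\sqrt{py}+\sqrt c$. Since $\sqrt{py}\le\frac12(\sqrt\gamma\,y+p/\sqrt\gamma)$, we get $y\le(p+2\sqrt c)/\gamma$. Finally, (10) gives
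$$\sqrt{\mathrm{OPT}(Z)}\le\sqrt c+\sqrt{\min(r,2)}\;y\le\frac{\sqrt2\,m\,\phi(Z)+(1+2\sqrt2)\sqrt c}{\gamma}.\qquad\square$$

*Proof of Theorem 2.* Take any $\rho>\sqrt t\,\|X-MX\|$, and let $\epsilon=d^{-1/4}/10$. By (6), Lemma 3 gives a partition with $\sqrt c\le55d^{3/4}\rho$. Lemma 5 and (6) then give
$$\sqrt{\mathrm{OPT}(X)}\le\frac1{1-4\epsilon}\left(\frac1{\sqrt2\,(1-\epsilon)}+220d^{-1/4}\right)d\rho.$$
Square both sides, and let $\rho$ decrease to $\sqrt t\,\|X-MX\|$. □

### 4.2 Case 2: Separable Jointly Convex Divergence

**Theorem 6.** *Let $F(\mathbf x)=\sum_kF_k(x_k)$, where each $F_k$ has a positive continuous second derivative on an open interval. If $D_F$ is jointly convex, then every admissible $\mathcal C$ satisfies*
$$\mathrm{gap}_F(\mathcal C)\le C\,td^2\log t.$$
*The constant depends on neither $F$ nor the dimension.*

This covers the KL divergence and the Bernoulli divergence (sigmoid transfer), however close the data are to the boundary of the domain.

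Chaudhuri & McGregor (2008) compare KL clustering with Hellinger clustering at a logarithmic loss, and we use an analogous change of coordinates. The added difficulty is that a nonlinear map does not commute with $M$. Concavity will control one sign of the transformed residual, which is enough to bound $\phi$ but does not bound $\rho$. We therefore first remove $\rho$ from the Euclidean estimate.

**Proposition 7.** *For every $M\in\mathcal M_1$ and every $Z$, we have $\mathrm{OPT}(Z)\le Cd^2\phi(Z)^2$.*

*Proof.* Write $\phi=\phi(Z)$. Let $P$ project onto the eigenvectors of $M$ with eigenvalue at least $\frac12$. Then $\operatorname{rank}P\le2d$, and $\|Z-PZ\|\le2\|R\|\le4\phi$. Let $\Pi$ be the orthogonal projector onto the row space of $PZ$. Projection gives the nearest point in this space to each row, so $\|Z-Z\Pi\|\le4\phi$.

Let $\mathbf g$ be a standard Gaussian vector in that space. Since $\sum_i|R_{i:}\mathbf g|\le2\sum_k\phi_k|g_k|\le2\phi\|\mathbf g\|$,
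$$\rho(Z\Pi)=\sum_i\|R_{i:}\Pi\|=\sqrt{\pi/2}\;\mathbb E\sum_i|R_{i:}\mathbf g|\le4\phi\sqrt d.$$

Apply Lemma 3 to $Z\Pi$, with $\epsilon=1/10$ and any $\rho>4\phi\sqrt d$. The resulting partition has $m\le10d/9$ and $\beta_m\le1/5$. Its cost $c$ on $Z$ satisfies $\sqrt c\le55\rho\sqrt d+4\phi$. Now apply Lemma 5 to $Z$, and let $\rho$ decrease to $4\phi\sqrt d$. □

*Proof of Theorem 6.* The first two steps treat one coordinate, whose index we omit.

**1. Comparing divergences.** Put $G=1/F''$. The function $(x,v)\mapsto v^2/G(x)$ is convex, being the limit of $2D_F(x+\eta v,x)/\eta^2$ as $\eta\to0$. Applying convexity to the points $(x,G(x))$ and $(y,G(y))$ shows that $G$ is concave. This criterion is due to Bauschke & Borwein (2001). It excludes the Itakura–Saito and Bose–Einstein divergences, for which $G$ is $x^2$ and $x(1+x)$, although Cheng et al. list them as jointly convex.

Define
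$$h(x,y)=\Big|\int_y^xG^{-1/2}\Big|,\qquad Q(x,y)=\frac{(x-y)^2}{G((x+y)/2)}.$$
The function $Q$ is jointly convex. Let $g(u)=G(y+u(x-y))$ attain its maximum $g_*$ over $[0,1]$ at $u_*$, and put $E=(x-y)^2/g_*$. Concavity and positivity give
$$g(u)\ge g_*\frac u{u_*}\quad(u<u_*),\qquad g(u)\ge g_*\frac{1-u}{1-u_*}\quad(u>u_*).$$
Hence $E\le h^2\le4E$ and $E\le Q\le2E$. Taylor's formula gives
$$D_F(x,y)=(x-y)^2\int_0^1\frac{1-u}{g(u)}\,du\ge E/2.$$
Therefore
$$h^2\le8D_F,\qquad Q\le2h^2.\tag{13}$$

Suppose now that $y$ is the mean of a cell of $N$ points that includes $x$, where $2\le N\le t$. The mean of the other points lies in the domain, so $g$ is positive and concave on $[-\theta,1]$, where $\theta=1/(N-1)$. For $0\le u\le u_*$, this gives
$$g(u)\ge g_*\frac{u+\theta}{1+\theta}\ge g_*\max(u,1/t).$$
For $u\ge u_*$ we have $g(u)\ge g_*(1-u)$. So the integrand in Taylor's formula is at most $\min(1/u,t)/g_*$, and
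$$D_F(x,y)\le(1+\ln t)\,Q(x,y).\tag{14}$$
This bound is trivial for a cell of one point.

**2. Concave coordinates.** There is a point $x_*$, possibly an endpoint of the domain or infinite, such that $G$ is nondecreasing to its left and nonincreasing to its right. Let $\zeta_1$ and $\zeta_2$ be antiderivatives of
$$G(x)^{-1/2}\,\mathbb 1[x<x_*]\qquad\text{and}\qquad-G(x)^{-1/2}\,\mathbb 1[x>x_*].$$
Both of these functions are nonincreasing, so $\zeta_1$ and $\zeta_2$ are concave. The absolute increments of $\zeta_1$ and $\zeta_2$ between $x$ and $y$ add up to $h(x,y)$. With $\zeta=(\zeta_1,\zeta_2)$, it follows that
$$\tfrac12h(x,y)^2\le\|\zeta(x)-\zeta(y)\|^2\le h(x,y)^2.\tag{15}$$

**3. Reduction to squared distance.** Apply this construction to every coordinate, obtaining $Z=\zeta(X)\in\mathbb R^{t\times2n}$. Consider a cell $S$ whose mean in the original coordinates is $\boldsymbol\mu$. By (14), the convexity of $Q$, (13) and (15),
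$$\sum_{i\in S}D_F(\mathbf x_i,\boldsymbol\mu)\le\frac{4(1+\ln t)}{|S|}\sum_{i,j\in S}\|\mathbf z_i-\mathbf z_j\|^2.$$
The right side is $8(1+\ln t)$ times the cost of $S$ on $Z$. Thus $\mathrm{OPT}_F(X)\le8(1+\ln t)\,\mathrm{OPT}(Z)$.

Jensen's inequality gives $MZ\le\zeta(MX)$ entrywise. So the negative part of $Z-MZ$ is bounded entrywise by $|Z-\zeta(MX)|$. By the Cauchy–Schwarz inequality, (15) and (13),
$$\phi(Z)^2\le t\,\|Z-\zeta(MX)\|^2\le8t\,D_F(X,MX).$$
Proposition 7 completes the proof. □

## 5 Rounding

A relaxation with a poor value might still have an informative solution. We now test this for squared distance. A *rounding rule* is any map, possibly randomized, from a matrix $M$ to a partition with at most $d$ cells. Spectral clustering of $M$ is an example.

**Theorem 8.** *Let $d\ge12$ and let $t-d$ be odd. There exist $J\ge d/2$ data sets $X^1,\dots,X^J$ and a single matrix $M^*\in\operatorname{conv}\mathcal M$ with the following properties.*

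*(a) For every $j$, the matrix $M^*$ is the unique minimizer of $\|X^j-MX^j\|^2$ over $\mathcal M_1$, and hence over every admissible set.*

*(b) For every rounding rule there is a $j$ such that, with probability at least $1-2/d$, the partition obtained from $M^*$ has cost at least $\frac1{280}(t-d)\,d\cdot\mathrm{OPT}(X^j)$ on $X^j$. Here $\mathrm{OPT}(X^j)>0$.*

*Proof.* We bend a chain slightly and place one vertex of a regular simplex near its middle. The relaxed solution will not reveal which vertex was used.

**1. The data.** Put $k=\lfloor d/4\rfloor\ge3$, $J=d-2k$ and $W=(t-d+1)/2$. The chain has sites $-k,\dots,k$, with $W$ points at each end and one point at each other site. The simplex has $J$ sites with one point each. This makes $d+1$ sites and $t$ points.

Define horizontal positions by $a_0=0$, $a_{-i}=-a_i$ and, for $1\le i\le k$,
$$a_i-a_{i-1}=\begin{cases}3/4&i=2,\\ \sqrt{(W+1)/(2W)}&i=k,\\ 1&\text{otherwise.}\end{cases}$$
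Give the chain edges $\{i-1,i\}$ and $\{1-i,-i\}$ the weight
$$w_i=\frac{\sum_{b=i}^kt_ba_b}{a_i-a_{i-1}}.$$
Join each pair of simplex sites by an edge of weight $1/J$. All other weights are zero. Let $M^*$ be the matrix (4) for these weights.

Set $g=\sqrt{7w_2/240}$ and $B=3/(5g)$, and define heights
$$h_0=0,\qquad h_{\pm1}=-g/w_1,\qquad h_i=-g/w_1-3g/w_2\quad(|i|\ge2).$$
In the data set $X^j$, chain site $i$ is at $(a_i,h_i,\mathbf 0)\in\mathbb R^2\times\mathbb R^J$. Simplex site $l$ is at $(0,-B,(\mathbf e_l-\mathbf e_j)/\sqrt2)$.

By (5), $X^j-M^*X^j=\kappa Y$, where $Y$ does not depend on $j$. At simplex site $l$, its row is $(0,0,(\mathbf e_l-\mathbf 1/J)/\sqrt2)$. At chain site $i$, its row is $(a_i,v_i,\mathbf 0)$, where
$$v_0=v_{\pm1}=2g,\qquad v_{\pm2}=-3g,\qquad v_i=0\quad(|i|\ge3).$$

**2. A certificate.** We claim that all distinct sites $a,b$ satisfy
$$2\nu_{ab}\langle\mathbf y_a-\mathbf y_b,\mathbf x_a-\mathbf x_b\rangle\ge1,\quad\text{with equality exactly on the edges.}\tag{16}$$
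Inequalities of this shape also describe expansive motions in rigidity theory (Rote et al., 2003).

On the edges $\{1,2\}$ and $\{-1,-2\}$, the left side of (16) is $9/16+15g^2/w_2=1$. On the other chain edges, the vertical term vanishes and the horizontal term gives $1$. On simplex edges, the left side is the squared side length, which is $1$.

For the remaining pairs, it suffices to show that the inner product exceeds $1$. For nonadjacent chain sites, the horizontal term exceeds $2$, since every spacing exceeds $1/\sqrt2$. The vertical term is nonnegative: it vanishes within $\{|i|\le1\}$ and within $\{|i|\ge2\}$, and both $v_i$ and $h_i$ are larger on the first set than on the second.

Between chain site $i$ and a simplex site, the last $J$ coordinates contribute $0$ or $\frac12$. The first two contribute $a_i^2+v_i(h_i+B)$, and we check four cases.

- For $i=0$, this equals $6/5$.
- For $|i|=1$, it equals $11/5-2g^2/w_1$. This exceeds $1$ because $w_2<\frac43w_1$.
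- For $|i|=2$, it exceeds $49/16-9/5>1$.
- For $|i|\ge3$, it equals $a_i^2>1$.

This proves (16).

**3. Optimality and uniqueness.** Take any $M\in\mathcal M_1$. Let $\hat w_{ab}$ be the sum of $M_{il}$ over points $i$ at site $a$ and $l$ at site $b$, and put $p_{ab}=\hat w_{ab}/\nu_{ab}$. Let $P$ project onto the vectors that are constant on each site. The row sums of $M$ give $\operatorname{tr}(PM)=d+1-\sum_{a<b}p_{ab}$, so
$$\sum_{a<b}p_{ab}\ge1+\operatorname{tr}((I-P)M)\ge1.\tag{17}$$
By (2), (16) and (17),
$$\|Y\|\,\|X^j-MX^j\|\ \ge\ \langle Y,(I-M)X^j\rangle\ \ge\ \tfrac12\sum_{a<b}p_{ab}\ \ge\ \tfrac12.$$
All three inequalities are equalities at $M^*$, so $M^*$ is a minimizer.

Any other minimizer $M$ also attains equality throughout. Its residual is therefore $\kappa Y$, and $\hat w$ is supported on the edges. Moreover $\operatorname{tr}((I-P)M)=0$, which forces $M=PMP$ because $M\succeq\mathbf 0$. So $M$ is determined by $\hat w$.

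Summing the residual over site $a$ gives $\sum_b\hat w_{ab}(\mathbf x_a-\mathbf x_b)=\kappa t_a\mathbf y_a$. These equations determine the chain weights one at a time, starting from an end. They determine the simplex weights by affine independence. Hence $M=M^*$, which proves (a).

**4. The cost of rounding.** Let $\pi_j$ merge chain site $0$ with simplex site $j$, and give every other site its own cell. Since $a_k\ge3k/4$, we have $w_2\ge Wk$. The $d+1$ sites are distinct, so
$$0<\mathrm{OPT}(X^j)\le B^2/2<7/w_2\le7/(Wk).$$

Every other partition with at most $d$ cells places together points from some other pair of distinct sites. In $X^j$, all such pairs are at least $1/\sqrt2$ apart. That partition therefore costs at least $1/4$, and its ratio to the optimum is at least $Wk/28$. As $k\ge d/5$, this is at least $(t-d)d/280$.

The partitions $\pi_1,\dots,\pi_J$ are distinct. So on input $M^*$, a rounding rule returns one of them with probability at most $1/J\le2/d$. This proves (b). □

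Conversely, Theorem 2 limits the loss of the best rule. Let $\Gamma=(\frac12+Cd^{-1/4})\,td^2$ and fix $M\in\mathcal M_1$. The quantity
$$\mathbb E_\pi\|X-M_\pi X\|^2-\Gamma\|X-MX\|^2$$
is bilinear in the distribution of $\pi$ and the Gram matrix $XX'$, which we may normalize to have trace one. By Theorem 2 and the minimax theorem, a single distribution makes this quantity nonpositive for all $X$. Hence some rounding rule, not necessarily an efficient one, turns every relaxed optimum into a partition of expected cost at most $\Gamma\cdot\mathrm{OPT}(X)$.

## 6 Conclusion

For squared distance, the relaxation $\min_MD_F(X,MX)$ has worst-case gap $\Theta(td^2)$, with leading constant $\frac12$ when $d$ and $t/d$ are large. This holds for every closed convex set between the convex hull and $\mathcal M_1$, so a better worst-case bound requires a different objective.

Two quantitative questions remain open. We do not know whether the factor $\log t$ in Theorem 6 is necessary. For $t\ge2d$, our lower and upper bounds on the best rounding ratio differ by a factor of order $d$. Theorem 8 also does not cover local re-optimization, which reads the data again, and we have not analyzed the regularized, discriminative or joint relaxations of Cheng et al.

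## References

Arlot, S., & Genuer, R. (2014). Analysis of purely random forests bias. arXiv:1407.3939.

Awasthi, P., Bandeira, A. S., Charikar, M., Krishnaswamy, R., Villar, S., & Ward, R. (2015). Relax, no need to round: Integrality of clustering formulations. *ITCS*. arXiv:1408.4045.

Banerjee, A., Merugu, S., Dhillon, I. S., & Ghosh, J. (2005). Clustering with Bregman divergences. *Journal of Machine Learning Research*, 6.

Bauschke, H. H., & Borwein, J. M. (2001). Joint and separate convexity of the Bregman distance. In *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*. Elsevier.

Charikar, M., Guha, S., Tardos, É., & Shmoys, D. B. (2002). A constant-factor approximation algorithm for the $k$-median problem. *Journal of Computer and System Sciences*, 65.

Chaudhuri, K., & McGregor, A. (2008). Finding metric structure in information theoretic clustering. *COLT*.

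Cheng, H., Zhang, X., & Schuurmans, D. (2013). Convex relaxations of Bregman divergence clustering. *UAI*. arXiv:1309.6823.

Dörfler, F., & Bullo, F. (2013). Kron reduction of graphs with applications to electrical networks. *IEEE Transactions on Circuits and Systems I*, 60.

Giraud, C., & Verzelen, N. (2018). Partial recovery bounds for clustering with the relaxed $K$-means. arXiv:1807.07547.

Kwok, T. C., Lau, L. C., Lee, Y. T., Oveis Gharan, S., & Trevisan, L. (2013). Improved Cheeger's inequality: Analysis of spectral partitioning algorithms through higher order spectral gap. *STOC*. arXiv:1301.5584.

Mettu, R. R., & Plaxton, C. G. (2003). The online median problem. *SIAM Journal on Computing*, 32.

Peng, J., & Wei, Y. (2007). Approximating $k$-means-type clustering via semidefinite programming. *SIAM Journal on Optimization*, 18.

Rote, G., Santos, F., & Streinu, I. (2003). Expansive motions and the polytope of pointed pseudo-triangulations. In *Discrete and Computational Geometry: The Goodman–Pollack Festschrift*. Springer.
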